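# Provable Expressiveness of Complex Diffusion via One Sum of Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

López Amado, Schwarz, Tian and Lambiotte showed that the edges of a connected graph can be given complex weights so that the steady state of a complex random walk separates any prescribed node classes by phase. Their proof combines a cycle-basis construction with the spectral theory of balanced graphs. A shorter route is available from the consensus literature, but it still quotes a spectral theorem for convergence. We give a self-contained proof that uses neither cycles nor eigenvalues. The weights are given by a known switching formula, and convergence follows by expanding one square. The proof covers discrete and continuous time and computes the steady state for every initial condition. We also show that the only degenerate case, a zero steady state, occurs for every choice of weights.

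## 1 Introduction

The long-time limit of a diffusion is a common model for the behaviour of deep Graph Neural Networks (GNNs). Ordinary diffusion erases class information, whereas diffusion on a suitably enriched graph can separate the classes [2]. López Amado et al. [1, Theorem 1] proved that one complex number per edge suffices for any number of classes. This theorem underlies their Complex-Weighted Convolutional Network.

**Existing Proofs.** The proof in [1] contracts each class to a node, completes the resulting graph, and assigns phases using a cycle basis of triangles. It checks that the phases sum to zero around all triangles, and then around all cycles. Finally, it invokes two results of Tian and Lambiotte [3]: a structure theorem for balanced graphs, and a steady-state formula derived from a spectral decomposition and the Perron–Frobenius theorem.

The shortest route we know is implicit in earlier work on consensus by Dong and Qiu [4] and Wu et al. [5]. There, edge phases are differences of node phases, and a change of variables called *switching* turns the dynamics into ordinary averaging. This removes the cycles. Convergence, however, is still imported from the spectral theory of Laplacian and stochastic matrices.

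**Beyond Spectral Arguments.** We keep the switching step and remove the spectral one. We compare the new value at a node with the old values at that node and its neighbours. The squares of these differences add up to the decrease of a nonnegative quantity, so the differences tend to zero. This is a form of the variance identity used for distributed averaging by Nedić et al. [6].

**Contributions.**

- We prove the expressiveness theorem of [1] directly from the definitions. The discrete-time argument consists of one substitution, one identity, and the convergence of a bounded monotone sequence. Continuous time follows by averaging.
- We make the scope of the theorem precise, showing that degenerate initial features always exist and determining when self-loops are needed. The main proof does not use these results.

## 2 Theoretical Background

**Problem Setting.** Let $G=(V,E)$ be a simple undirected graph with nodes $v_1,\dots,v_n$, where $n\ge2$. We write $\mathbf A$ for its adjacency matrix and $\mathbf D=\operatorname{diag}(d_i)$ for its degree matrix. As in [1, Remark 1], all graphs are connected. A classification task is a partition $\{V_l\}_{l=1}^{C}$ of $V$. Feature channels evolve independently, so we consider a single channel $\mathbf x\in\mathbb C^n$.

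**Definition 1.** A *complex-weighted graph* is a graph, possibly with self-loops, together with a Hermitian matrix $\mathbf W$ whose nonzero entries correspond to its edges. We set
$$q_i=\sum_j|W_{ij}|,\qquad \mathbf Q=\operatorname{diag}(q_i),\qquad \mathbf P=\mathbf Q^{-1}\mathbf W,\qquad \mathbf L_{rw}=\mathbf I-\mathbf P .$$

**Definition 2.** The *complex random walk* is given in continuous time by
$$\dot{\mathbf x}(t)=-\mathbf L_{rw}\,\mathbf x(t),\tag{1}$$
and in discrete time by
$$\mathbf x(t+1)=\mathbf P\,\mathbf x(t).\tag{2}$$
Its *steady state* is $\lim_{t\to\infty}\mathbf x(t)$, when this limit exists.

**Remark 1.** Two conventions are implicit in the statement of [1, Theorem 1]. First, its proof adds a self-loop at every node. Second, its conclusion about phases presupposes a nonzero steady state: the input $\mathbf x(0)=\mathbf 0$, for example, never acquires a phase. We make both explicit, and show in Section 4 that no choice of weights avoids them in general.

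## 3 The Expressive Power of Complex Diffusion

We now state the theorem of [1], together with a formula for the limit.

**Theorem 1.** *Let $G=(V,E)$ be a connected graph and $\{V_l\}_{l=1}^C$ a partition of its nodes. Put $u_j=e^{2\pi\mathrm i\,l/C}$ for $v_j\in V_l$. Then $G$, with a self-loop added at each node, can be given complex weights such that, for every $\mathbf x(0)\in\mathbb C^n$, both walks (1) and (2) satisfy*
$$\lim_{t\to\infty}x_i(t)=c\,u_i\quad\text{for all } i,\qquad\text{where}\quad c=\frac{\sum_j q_j\,\overline{u_j}\,x_j(0)}{\sum_j q_j}.\tag{3}$$
*Thus, unless the steady state is the zero vector, two nodes have the same limiting phase if and only if they belong to the same class. For the walk (1), the same holds with edge set exactly $E$.*

*Proof.* Let $\mathbf R=(r_{ij})$ be $\mathbf A$ plus any diagonal matrix with positive diagonal, for instance $\mathbf R=\mathbf A+\mathbf I$. Define
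$$W_{ij}=r_{ij}\,u_i\overline{u_j}.$$
Then $\mathbf W$ is Hermitian, and $q_i=\sum_jr_{ij}=\sum_jr_{ji}$.

*Discrete time.* In the variables $y_j(t)=\overline{u_j}\,x_j(t)$, Equation (2) reads
$$q_i\,y_i(t+1)=\sum_j r_{ij}\,y_j(t).\tag{4}$$
Summing over $i$ shows that the weighted mean $\sum_jq_jy_j(t)/\sum_jq_j$ does not depend on $t$, so it always equals $c$.

Let $S(t)=\sum_iq_i|y_i(t)|^2$. Expanding the square and applying (4) to the cross term gives
$$
\begin{aligned}
\sum_{i,j}r_{ij}\,\bigl|y_j(t)-y_i(t+1)\bigr|^2
&=S(t)-2\operatorname{Re}\sum_i\overline{y_i(t+1)}\sum_jr_{ij}\,y_j(t)+S(t+1)\\
&=S(t)-S(t+1).
\end{aligned}\tag{5}
$$
Hence the nonnegative sequence $S(t)$ is nonincreasing, so it converges and both sides of (5) tend to $0$. Therefore
$$y_j(t)-y_i(t+1)\to0\qquad\text{whenever } r_{ij}>0.\tag{6}$$
Subtracting the case $j=i$ gives $y_j(t)-y_i(t)\to0$ along every edge, and hence for all pairs $i,j$ by connectivity. Since the weighted mean is $c$, every $y_i(t)$ tends to $c$. This is (3).

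*Continuous time.* The solution of (1) is an average of the discrete iterates:
$$\mathbf x(t)=e^{-t}e^{t\mathbf P}\mathbf x(0)=\sum_{k\ge0}\frac{e^{-t}t^k}{k!}\,\mathbf P^k\mathbf x(0).$$
The coefficients are nonnegative and sum to $1$, and each tends to $0$ as $t\to\infty$. So $\mathbf x(t)$ has the same limit as $\mathbf P^k\mathbf x(0)$.

Finally, take $\mathbf R=\mathbf A+\mathbf D$. Deleting the self-loops then halves $\mathbf Q$ and preserves $\mathbf Q-\mathbf W$, so it doubles $\mathbf L_{rw}=\mathbf Q^{-1}(\mathbf Q-\mathbf W)$. This only rescales time in (1), and it leaves $c$ unchanged. $\square$

When $c\neq0$, the classes converge to distinct points on a circle. Each class can therefore be separated from the others by a line in $\mathbb C\cong\mathbb R^2$.

## 4 The Scope of the Guarantee

We now examine the two conventions of Remark 1.

### 4.1 Initial Features

The steady state (3) vanishes exactly on the complex hyperplane $c=0$, a set of measure zero. Such a hyperplane is always present, but it can be moved away from any countable set of nonzero inputs.

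**Proposition 1.** *For each of the walks (1) and (2), the following hold.*

1. *For every complex-weighted graph, there is a complex hyperplane of initial features from which no nonzero steady state is reached.*
2. *For every countable set $X\subset\mathbb C^n\setminus\{\mathbf 0\}$, the self-loop weights in Theorem 1 can be chosen so that $c\ne0$ for all $\mathbf x(0)\in X$.*

*Proof sketch.* The fixed space of $\mathbf P$ has dimension at most one, so a single linear condition forces the limit to vanish. For part 2, we choose the loop weights so that the numerator of $c$ is a nonzero polynomial in one parameter. Appendix A.1 gives the full proof. $\square$

In particular, one weight matrix separates the classes for all nonzero inputs with rational real and imaginary parts.

### 4.2 Self-Loops

By Theorem 1, self-loops are unnecessary in continuous time. In discrete time they are needed exactly for bipartite graphs.

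**Proposition 2.** *Consider the walk (2) with edge set exactly $E$.*

1. *If $G$ is not bipartite, then (3) holds for the weights $W_{ij}=A_{ij}u_i\overline{u_j}$.*
2. *If $G$ is bipartite, then for any weights, either every steady state is zero or almost every initial condition has no steady state.*

*Proof sketch.* Without loops, (6) still compares nodes joined by a walk of even length. In a bipartite graph, features supported on one side alternate between the two sides. Appendix A.2 gives the full proof. $\square$

## 5 Discussion and Related Work

**Switching and Consensus.** Weights of the form $r_{ij}u_i\overline{u_j}$ are classical in the theory of gain graphs [8, 9]. The associated change of variables was applied to signed consensus by Altafini [10] and to complex weights in [3, 4, 5]. The closest earlier result is that of Wu et al. [5, Definition 3 and Corollary 4], who attach one phase to each part of a partition. With gains $\kappa_i=1/(d_i+1)$, their iteration is our walk (2) for $\mathbf R=\mathbf A+\mathbf I$, so the discrete-time separation statement can be read off from their corollary. Its proof quotes a lemma stating that $1$ is a simple eigenvalue of the iteration matrix and that all other eigenvalues lie inside the unit circle.

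**Quadratic Lyapunov Functions.** Nedić et al. [6, Lemma 1] compute the exact loss of variance under a doubly stochastic matrix $\mathbf M$ in terms of the entries of $\mathbf M^T\mathbf M$. Nedić and Liu [7] give a weighted version. Identity (5) expresses the same loss through differences between consecutive times, so no matrix product has to be analysed. The Poisson average used for continuous time is the standard uniformization formula for Markov chains. We claim none of these tools as new. Our contribution is to combine them into a complete elementary proof of the expressiveness theorem.

**Sheaf Diffusion.** Bodnar et al. [2] separate two classes by assigning signs to the edges according to the labels, which is the case $C=2$ of the weights above. They also observe that degenerate initial conditions must be excluded from separation statements. Proposition 1 sharpens this observation for complex random walks.

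**Advantages of the Proof.** The table lists what each argument needs, including the results it cites.

| Argument | Construction of the weights | Convergence |
|---|---|---|
| López Amado et al. [1], using [3] | Contracted graph, cycle basis, induction on cycles, structure theorem for balance | Switching, symmetrization, spectral decomposition, Perron–Frobenius theorem |
| Via Wu et al. [5] | Explicit formula | Switching, simplicity of the eigenvalue $1$, location of the other eigenvalues, limit of matrix powers |
| Section 3 | Explicit formula | Switching, identity (5) |

The proof also covers the row-vector convention of [3], which accounts for the degree factor in the steady-state formula quoted in [1]. If $\mathbf x(t+1)=\mathbf P^T\mathbf x(t)$, then $\mathbf Q^{-1}\overline{\mathbf x(t)}$ obeys (2). Neither conjugation nor positive rescaling changes which nodes share a phase.

**Limitations of the Proof.** As in [1], the weights depend on the labels, so the result concerns expressiveness rather than learning. As written, the argument gives no rate of convergence.

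## 6 Conclusion and Future Work

The expressiveness of complex diffusion follows from a change of variables, a conserved mean and a decreasing sum of squares. A natural next question is whether an analogue of (5) can control class separation when the weights are learned only approximately, or when nonlinear activations are applied between steps.

## References

Numbered results are cited from the arXiv versions.

[1] C. López Amado, T. Schwarz, Y. Tian and R. Lambiotte. Complex-weighted convolutional networks: Provable expressiveness via complex diffusion. *Learning on Graphs Conference*, 2025. arXiv:2511.13937.

[2] C. Bodnar, F. Di Giovanni, B. P. Chamberlain, P. Liò and M. Bronstein. Neural sheaf diffusion: A topological perspective on heterophily and oversmoothing in GNNs. *NeurIPS*, 2022. arXiv:2202.04579.

[3] Y. Tian and R. Lambiotte. Structural balance and random walks on complex networks with complex weights. arXiv:2307.01813, 2023.

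[4] J.-G. Dong and L. Qiu. Complex Laplacians and applications in multi-agent systems. arXiv:1406.1862, 2014.

[5] H. Wu, A. T. Koru, G. Wu, F. L. Lewis and H. Lin. Structural balance of complex weighted graphs and multi-partite consensus. arXiv:2311.04389, 2023.

[6] A. Nedić, A. Olshevsky, A. Ozdaglar and J. N. Tsitsiklis. On distributed averaging algorithms and quantization effects. arXiv:0711.4179, 2007.

[7] A. Nedić and J. Liu. Lyapunov approach to consensus problems. arXiv:1407.7585, 2014.

[8] T. Zaslavsky. Biased graphs. I. Bias, balance, and gains. *J. Combin. Theory Ser. B*, 47(1):32–52, 1989.

[9] N. Reff. Spectral properties of complex unit gain graphs. *Linear Algebra Appl.*, 436(9):3165–3176, 2012.

[10] C. Altafini. Consensus problems on networks with antagonistic interactions. *IEEE Trans. Automat. Control*, 58(4):935–946, 2013.

## Appendix A: Proofs on the Scope of the Guarantee

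### A.1 Initial Features

*Proof of Proposition 1.* For part 1, note that any steady state $\mathbf z$ of either walk satisfies $\mathbf P\mathbf z=\mathbf z$. For any such fixed vector,
$$q_i|z_i|\le\sum_j|W_{ij}|\,|z_j|\qquad\text{for all } i.$$
If $|z_i|$ is maximal, this forces $|z_j|=|z_i|$ at every neighbour $v_j$ of $v_i$. By connectivity, all entries of $\mathbf z$ have the same modulus. The linear map $\mathbf z\mapsto z_1$ is therefore injective on the fixed space of $\mathbf P$, which thus has dimension at most one.

If the fixed space is zero, any hyperplane will do. Otherwise, let $\mathbf z$ span it. Since $\mathbf W$ is Hermitian and $\mathbf W\mathbf z=\mathbf Q\mathbf z$,
$$\mathbf z^*\mathbf Q\mathbf P=\mathbf z^*\mathbf W=(\mathbf W\mathbf z)^*=\mathbf z^*\mathbf Q .$$
Hence $\mathbf z^*\mathbf Q\,\mathbf x(t)$ is constant along both walks. If $\mathbf x(0)$ lies in the hyperplane $\mathbf z^*\mathbf Q\,\mathbf x=0$, any steady state $\lambda\mathbf z$ satisfies $\lambda\,\mathbf z^*\mathbf Q\mathbf z=0$, so $\lambda=0$.

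For part 2, take $\mathbf R=\mathbf A+\operatorname{diag}(s,s^2,\dots,s^n)$ with $s>0$ in the proof of Theorem 1. The numerator of $c$ becomes
$$\sum_{j=1}^n(d_j+s^j)\,\overline{u_j}\,x_j(0).$$
For $j\ge1$, the coefficient of $s^j$ is $\overline{u_j}\,x_j(0)$. Each $\mathbf x(0)\in X$ therefore gives a nonzero polynomial in $s$, which has finitely many roots. Only countably many values of $s$ are excluded in total, and any other $s>0$ works. $\square$

### A.2 Self-Loops

*Proof of Proposition 2.* For part 1, take $\mathbf R=\mathbf A$. The conservation of the mean and the derivation of (6) did not use the self-loops, so both remain valid. By (6), $y_j(t)-y_k(t)\to0$ whenever $v_j$ and $v_k$ have a common neighbour, and hence whenever they are joined by a walk of even length. In a connected non-bipartite graph, every pair of nodes is joined by such a walk: pass through a node of an odd cycle, and go once around that cycle if the parity is wrong. All differences therefore tend to $0$, and every $y_i(t)$ tends to the mean $c$.

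For part 2, the initial conditions for which (2) converges form a linear subspace of $\mathbb C^n$. If this subspace is proper, it has measure zero. Otherwise, the walk converges from every standard basis vector. Such a walk is supported alternately on the two sides of the bipartition, so each coordinate vanishes at every second step and the limit is zero. By linearity, every steady state is zero. $\square$
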